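# The Exact Price of Homogeneity in Multiagent Markov Decision Processes and its Implications for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much reward $n$ identical agents can lose by running the same policy. We assume only that the environment is invariant under permutations of the agents and that rewards are nonnegative. With full observation, the worst-case ratio of the optimal value to the best homogeneous value is exactly $\prod_i m_i^{m_i}/2^{m_i-1}$, where the $m_i$ count the agents that start in the same local state. With anonymous partial observation, $k$ actions and horizon $H$, put $K=\min(k^H,n)$. The worst-case ratio is then exactly $K^n((n/K)!)^K/n!$ whenever $K$ divides $n$. For fixed $k$ and $H$ it is polynomial in $n$, however many states and observations there are, and an explicit policy achieves the bound. If the agents see the team's return and can stand idle, one shared program reaches the heterogeneous optimum after a number of episodes governed by the same ratio.

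## 1. Introduction and Background

In this paper, we find the worst-case cost of giving every member of a team of identical agents the same policy. The practice is now called parameter sharing. We call the ratio of the optimal value to the best shared value the *price of homogeneity*.

Zinkevich and Balch (2001) proved that sharing costs nothing when the agents observe everything and always occupy distinct states. They showed by an example with two stores that it can cost something otherwise, and they suggested that their theory should extend to partial observation. We remove each of their two hypotheses and find the exact price.

Without distinct states, the price can be $2(n/2)^n$ and no more. Under anonymous partial observation, the worst environment is one in which the agents observe nothing and must divide themselves evenly among their options. No arrangement of sensors, correlations or dynamics is worse. For one binary decision, the price is asymptotic to $\sqrt{\pi n/2}$.

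Losses from sharing have been exhibited in particular games (Fu et al., 2022; Patil, Malegaonkar, & Christensen, 2026). Kuba et al. (2022) give an exponential loss with two actions, but their reward is not permutation invariant. Sudhakara and Nayyar (2023) study how to optimize over shared policies. Sanjari, Saldi, and Yüksel (2023) and Bayraktar and Kara (2026) prove that the loss vanishes in large teams when the environment depends continuously on the empirical distribution of the agents. We assume no continuity, so a single agent may decide the outcome.

Two earlier arguments give bounds in the partially observed setting without continuity. Letting each agent draw a role at random gives $n^n/n!$, as in the comparison of sampling with and without replacement (Diaconis & Freedman, 1980). For one step with observation set $\mathcal O$, the de Finetti reduction of Arnon-Friedman and Renner (2015) gives $(n+1)^{|\mathcal O|(k-1)}$. That reduction covers all permutation invariant correlations. For those that teams can generate, we remove the dependence on $\mathcal O$ and obtain the optimal constant. Han and Niles-Weed (2026a; 2026b) use permanents to bound the $\chi^2$ divergence between a shuffled population and an independent one. Our comparison is pointwise, which lets it handle deterministic policies and environments that react to the agents. Its main tool is the theorem of Bregman (1973).

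## 2. Homogeneous Multiagent MDPs

Here we fix the model and the notation. Write $[n]=\{1,\dots,n\}$. A permutation $g$ of $[n]$ acts on vectors by $(gv)_{g(j)}=v_j$.

**Definition 1** *A **homogeneous multiagent MDP** (MMDP) has a finite state set $\mathcal S\subseteq(\mathcal S_{agent})^n$ closed under permutations, a finite action set $(\mathcal A_{agent})^n$, a transition function $T$, and a reward function $R\ge 0$. For every permutation $g$,*

$$T(gs,ga,gs')=T(s,a,s'),\qquad R(gs,ga)=R(s,a).$$

Apart from the sign of $R$, this is the functional homogeneity of Zinkevich and Balch. Let $V^*$ be the optimal value function for a discount $\gamma\in(0,1)$. Any rule that uses only optimal actions has value $V^*$.

**Theorem 1** *(Zinkevich & Balch, 2001) If $a$ is an optimal action in state $s$, then $ga$ is an optimal action in state $gs$.*

Deterministic agents with identical histories cannot behave differently (Angluin, 1980). Randomness and history can separate them (Crawford & Haller, 1990), so we allow both.

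**Definition 2** *A **joint policy** gives each agent $j$ a distribution $\sigma_j(\cdot\mid s_0,\dots,s_t;b_0,\dots,b_{t-1})$ on $\mathcal A_{agent}$, where the $b$'s are its own earlier actions. The agents draw independently. The joint policy is **homogeneous** if, for all $g$ and $j$,*

$$\sigma_{g(j)}(\cdot\mid gs_0,\dots,gs_t;b_0,\dots,b_{t-1})=\sigma_j(\cdot\mid s_0,\dots,s_t;b_0,\dots,b_{t-1}).$$

*$V^{hom}(s)$ is the supremum of the values of homogeneous joint policies started at $s$.*

An agent learns about the actions of the others only through the state. Letting it remember private coin flips adds nothing, because one can condition the flips on its past actions (Kuhn, 1953). A public random seed does not increase $V^{hom}$ either, because one can fix the best seed.

## 3. The Price with Full Observation

We begin with a variation on the example of the two stores. Three identical stores must sell apples, oranges and pears, one fruit each. A random store then closes, and the remaining two must sell apples and oranges. The company is paid only if both days go well.

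Numbered managers always succeed. Identical managers survive the first day with probability at most $2/9$. This does not end their difficulty, because they do not know what the closed store was selling. They survive the second day with conditional probability at most $2/3$. Thus the environment can charge repeatedly for the same symmetry. The next theorem says how large the total can be.

**Definition 3** *The **multiplicities** of a state $s$ are the sizes $m_1,\dots,m_c$ of the classes of agents having equal local states $s_j$.*

**Theorem 2** *Let $m_1,\dots,m_c$ be positive integers with sum $n$.*

a. *In every homogeneous MMDP, every state $s$ with these multiplicities satisfies*

$$V^*(s)\le\left(\prod_{i=1}^c\frac{m_i^{m_i}}{2^{m_i-1}}\right)V^{hom}(s).$$

b. *Equality holds, with $V^*(s)>0$, for such a state in some homogeneous MMDP with $\max_i m_i$ actions per agent.*

The proof appears in the Appendix. The bound does not depend on the discount or on the numbers of states and actions. When every $m_i$ is 1 the price is 1, so the agents need only *start* in distinct states. If they remain in distinct states, the policy in the proof is deterministic and memoryless, and we recover Theorem 3 of Zinkevich and Balch.

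## 4. The Price with Partial Observation

### 4.1 Homogeneous Dec-POMDPs

In Section 3, an agent of a heterogeneous team can use the indices of the agents it sees. A robot usually cannot tell identical teammates apart, and it sees only part of the world. We describe this with a decentralized partially observable MDP (Bernstein et al., 2002).

**Definition 4** *A **homogeneous Dec-POMDP** is a homogeneous MMDP together with a horizon $H$, a permutation invariant initial distribution, and an observation map $O:\mathcal S\to\mathcal O^n$ with $O(gs)=gO(s)$. Agent $j$ sees only $O(s)_j$. The **return** $G$ is the sum of the $H$ rewards. We write $k=|\mathcal A_{agent}|$.*

Sensor noise, a clock and the state of the surroundings can all be stored in the local states. Sensing is *anonymous*: an observation may be any function of the agent's own state and the multiset of the other states.

**Definition 5** *A **policy** $\sigma$ gives an action distribution for each history of one agent's observations and actions. For a **local trajectory** $\tau=(o_1,b_1,\dots,o_H,b_H)$, put*

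$$p_\sigma(\tau)=\prod_{t=1}^H\sigma(b_t\mid o_1,b_1,\dots,o_t).$$

*A **team** is a vector of policies $\vec\sigma=(\sigma_1,\dots,\sigma_n)$, and $J(\vec\sigma)$ is its expected return. Put $J^*=\max J(\vec\sigma)$ and $J^{hom}=\max_qJ(q,\dots,q)$.*

Every convex combination of functions $p_\sigma$ belongs to a policy. The agent draws one of the constituent policies at the start and follows it throughout (Kuhn, 1953). In particular, a team has an *average policy*, whose function is $\bar p=\frac1n\sum_ip_{\sigma_i}$.

The permanent of an $n\times n$ matrix is $\operatorname{per}M=\sum_g\prod_jM_{j,g(j)}$. Define

$$P_{\vec\sigma}(\tau_1,\dots,\tau_n)=\frac1{n!}\operatorname{per}\big(p_{\sigma_i}(\tau_j)\big)_{j,i}.$$

For a run $\omega=(s_1,a_1,\dots,s_H,a_H)$, let $\tau_j(\omega)$ be the local trajectory of agent $j$. Let $e(\omega)$ be the product of the initial probability and the transition probabilities along $\omega$.

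**Lemma 1** *For every team, $J(\vec\sigma)=\sum_\omega e(\omega)G(\omega)P_{\vec\sigma}(\tau_1(\omega),\dots,\tau_n(\omega))$.*

Proof: The probability of $\omega$ is $e(\omega)\prod_jp_{\sigma_j}(\tau_j(\omega))$. Both $e$ and $G$ are permutation invariant, and $\tau_{g(j)}(g\omega)=\tau_j(\omega)$. Substituting $g\omega$ for $\omega$ gives

$$J(\vec\sigma)=\sum_\omega e(\omega)G(\omega)\prod_jp_{\sigma_{g(j)}}(\tau_j(\omega)).$$

Average over $g$. ∎

### 4.2 A Counterexample to Averaging

The obvious way to make a team homogeneous is to give everyone its average policy. This can lose an exponential factor even with one step and two actions.

Let the observations be a uniformly random permutation of $[n]$. Let $\sigma_i$ play action 1 exactly when it sees $i$, and pay 1 if everyone plays 1. The team earns $1/n!$, while $n$ copies of its average earn $n^{-n}$. The average gives too little weight to rare behavior. We show next that a small amount of random exploration repairs this in every environment at once.

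### 4.3 Optimal Guarantees for Homogeneous Policies

**Definition 6** *A team is **$K$-bounded** by a policy $\nu$ if $p_{\sigma_i}\le Kp_\nu$ for all $i$.*

The least such $K$ measures the diversity of the team, and is a sequential form of the sum of Shtarkov (1987). Every team is $k^H$-bounded by the uniformly random policy, and $n$-bounded by its own average.

**Definition 7** *Let $f(0)=0$, let $f(r)=(r!)^{1/r}$ for positive integers $r$, and let $f$ be linear between consecutive integers. For real $K\in[1,n]$, define*

$$\rho(n,K)=\frac{(Kf(n/K))^n}{n!}.$$

If $K$ is an integer dividing $n$, then $\rho(n,K)=K^n((n/K)!)^K/n!$. This is the reciprocal of the probability that $n$ uniform choices among $K$ options come out exactly even.

**Theorem 3** *Let $\vec\sigma$ be $K$-bounded by $\nu$, where $1\le K\le n$. Put $r=n/K$ and*

$$\lambda=1-\frac{r\,\big(f(\lfloor r\rfloor+1)-f(\lfloor r\rfloor)\big)}{f(r)}.$$

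*Then $\lambda\in[0,1]$, and the policy $q$ with $p_q=\lambda p_\nu+(1-\lambda)\bar p$ satisfies*

$$P_{\vec\sigma}(\tau_1,\dots,\tau_n)\le\rho(n,K)\prod_{j=1}^np_q(\tau_j)$$

*for all local trajectories $\tau_1,\dots,\tau_n$.*

In words, an agent follows $\nu$ with probability $\lambda$, and otherwise imitates a random member of the team. The construction uses no knowledge of the transitions or rewards.

**Theorem 4** *Consider homogeneous Dec-POMDPs with $n$ agents, $k$ actions and horizon $H$. Put $K=\min(k^H,n)$.*

a. *Every one of them satisfies $J^*\le\rho(n,K)\,J^{hom}$.*

b. *If $K$ divides $n$, and in particular if $k^H\ge n$, then one of them attains equality with $J^*>0$.*

c. *For fixed $k$ and $H$, as $n\to\infty$ through all integers, both $\rho(n,K)$ and the supremum of $J^*/J^{hom}$ are asymptotic to*

$$(2\pi n)^{(K-1)/2}K^{-K/2}.$$

d. *If the agents' first observations are always distinct, a deterministic shared policy achieves the bound in (a). When $K$ divides $n$, the constant cannot be lowered even for this class.*

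Both theorems are proved in the Appendix.

For example, suppose 100 robots each make one binary decision from arbitrary correlated sensor readings. Drawing roles at random guarantees only a fraction of about $10^{-42}$ of the optimum. If each robot instead flips a fair coin with probability $\lambda\approx0.05$, the guaranteed fraction exceeds $1/12.6$. No shared policy has a better worst case.

Part (d) shows what becomes of the theorem of Zinkevich and Balch under partial observation. Distinct positions, seen by their occupants, remove the need to randomize. They do not reduce the worst-case price. Anonymity of sensing, on the other hand, is essential to the polynomial bound. If the agents see each other's indices, $n/2$ pairs of stores can be examined at once, and the price is $2^{n/2}$ with two actions and one step.

## 5. Implications for Multiagent Learning

In this section, returns lie in $[0,1]$, episodes are independent trials of a homogeneous Dec-POMDP, and $\rho=\rho(n,K)$ with $K=\min(k^H,n)$.

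### 5.1 Evaluating Heterogeneous Teams from Homogeneous Data

Ordinary importance weights for a team can be exponential in $n$. Symmetry reduces them to $\rho$.

**Corollary 1** *Let $\mathcal C$ be a finite set of teams with the same average policy, and let $\epsilon,\eta\in(0,1)$. There is one shared policy whose local trajectories and returns over $\lceil3\rho\epsilon^{-2}\ln(2|\mathcal C|/\eta)\rceil$ episodes suffice to estimate $J$ to within $\epsilon$ on all of $\mathcal C$, with probability at least $1-\eta$.*

Proof: Take $\nu$ uniform if $k^H\le n$, and equal to the average otherwise. Theorem 3 then gives the same $q$ for all teams in $\mathcal C$. Under $(q,\dots,q)$, the variable $GP_{\vec\sigma}/\prod_jp_q(\tau_j)$ lies in $[0,\rho]$ and has mean $J(\vec\sigma)$ by Lemma 1. Its variance is therefore at most $\rho$. Apply Bernstein's inequality and a union bound. ∎

### 5.2 Paying the Price Only Once

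Can agents running one program eventually do as well as any heterogeneous team? Identical devices can acquire distinct names over a shared channel; see Zhang, Combes, and Yang (2026). Here the channel is the return. The difficulty is that a shared policy might almost never produce a nonzero return, and Theorem 4 bounds how bad this can be. The rest of the argument adapts the usual random splitting of contenders.

**Definition 8** *A policy $\iota$ is **idle** if $J(\iota,\dots,\iota)=0$.*

In foraging, for instance, standing still is idle.

**Theorem 5** *Suppose $J^*>0$, an idle policy exists, and all agents see the return after each episode.*

a. *For $\eta\in(0,1/2)$ there is a program, depending on the model, whose $n$ copies with probability at least $1-\eta$ form an optimal team in every episode after the first $O(n^4\rho\log^2(n/\eta)/J^*)$.*

b. *If $K\ge2$ divides $n$, there is such a problem with $J^*=1$ in which the copies of any program form an optimal team in episode $N$ with probability at most $N/\rho$.*

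Proof: (a) Choose $q$ with $J(q,\dots,q)\ge J^*/\rho$. Let $v(c)$ be the value when $c$ agents follow $q$ and the others follow $\iota$. By homogeneity it does not matter which agents these are. Let $c^*\in[n]$ maximize $v(c)/c$, and call the maximum $\Delta$. Then $\Delta\ge J^*/(n\rho)$. Also $v(c^*)=c^*\Delta$, while $v(c)\le(c^*-1)\Delta$ for $0\le c<c^*$.

To *test* a set $B$, its members follow $q$ and the others follow $\iota$ for $L$ episodes. The test passes if the mean return is at least $(c^*-\frac12)\Delta$. Everyone sees the result. Call the test *wrong* if it fails with $|B|=c^*$ or passes with $|B|<c^*$. A return has variance at most its mean, which is at most $n\Delta$. By Bernstein's inequality, a test is wrong with probability at most $\exp(-L\Delta/(10n))$.

To *select* $t$ agents from a pool of at least $t$, we perform $D$ trials. In a trial, each member of the pool volunteers independently with a common probability $x$. The set $W$ of volunteers is submitted to a rule that accepts if $|W|=t$ and rejects if $|W|<t$. On acceptance, $W$ becomes the pool.

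The pool never falls below size $t$. Once some trial has $|W|=t$, the pool has exactly that size from then on. If $x$ is uniform on $[0,1]$, then $|W|$ is uniform between 0 and the size of the pool. Thus each trial has $|W|=t$ with probability at least $1/(n+1)$.

The program makes $n+1$ selections.

1. It selects a set $C$ of $c^*$ agents from the whole team, accepting when the test of $W$ passes.
2. It selects the members of $C$ one at a time from those still unranked, accepting when the test of $C\setminus W$ fails. They take ranks $1,\dots,c^*$.
3. Let $C'$ be $C$ without the agent of rank 1. The program selects the remaining agents one at a time, accepting when the test of $C'\cup W$ passes. They take ranks $c^*+1,\dots,n$.

Each rule has the required property as long as no test is wrong. Each agent needs to know only its own membership in these sets. Afterwards, the agent of rank $i$ follows the $i$th policy of a fixed optimal team.

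Take $D=\lceil(n+1)\ln(2(n+1)/\eta)\rceil$ and $L=\lceil(10n/\Delta)\ln(2(n+1)D/\eta)\rceil$. Wrong tests and unfinished selections each contribute at most $\eta/2$ to the probability of failure. This probability is an average over independent values of $x$, so some fixed sequence of values does as well and can be written into the program. The number of episodes is $(n+1)DL$, which has the stated order.

(b) Use the environment in the proof of Theorem 4.b. Always playing one fixed action is idle there. Imagine that every return is reported as zero. The agents' action sequences in any one episode are then independent and identically distributed, so the episode succeeds with probability at most $1/\rho$. The true process agrees with this one up to the first success. Hence a success occurs in the first $N$ episodes with probability at most $N/\rho$, and an optimal team always succeeds. ∎

## 6. Conclusions and Future Work

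We have found the worst-case price of homogeneity in two settings. With full observation, it depends only on how many agents start in each local state. With anonymous partial observation, it is the price of splitting evenly without looking, and a slightly randomized average policy meets this bound. Agents who know the model, see the return and can stand idle need only pay it during an initial period.

Several questions remain. When $K$ does not divide $n$, we have determined the partially observed price only asymptotically. Theorem 2.b uses as many actions as the largest multiplicity, and we do not know the fully observed price for fewer actions. The two parts of Theorem 5 differ by a factor of about $n^4$, and we do not know whether the idle policy is necessary.

## Appendix

We first prove Theorem 2. We then recall Bregman's Theorem, establish two facts about $f$, and use them to prove Theorems 3 and 4.

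Proof of Theorem 2.a: Fix an order on $\mathcal S_{agent}$ and an optimal deterministic stationary policy $\sigma^*$ for the MMDP. The *track* of agent $j$ at time $t$ is $((s_t)_j,\dots,(s_0)_j)$. Order tracks lexicographically, with the most recent entry first. A *cell* is a maximal set of agents with the same track.

Each agent keeps a private *label* in $[m]$, where $m$ is the size of its cell. The labeling is *valid* if the labels within every cell are distinct. An agent's *rank* is its label plus the number of agents with smaller tracks.

Let $\hat s_t$ be $s_t$ sorted in increasing order. An agent of rank $i$ plays $\sigma^*(\hat s_t)_i$. If the labeling is valid, the ranks form a permutation $g$ with $gs_t=\hat s_t$. The joint action is then $g^{-1}\sigma^*(\hat s_t)$, which is optimal by Theorem 1.

The initial labels are independent and uniform. They are valid with probability $\prod_im_i!/m_i^{m_i}$.

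A new state may break cells into smaller cells. We carry this out as a sequence of splits into two parts, taking the old cells in increasing order and detaching their new cells one at a time in increasing order. Each split increases the number of blocks, so an entire run has at most $n-1$ splits.

Fix a permutation $\theta_{i,m}$ of $[m]$ for every $i<n$ and $m\le n$. Suppose the $i$th split divides a block of size $m$ into a first part of size $m'$ and a second part of size $m''$. A member with label $\ell$ computes $u=\theta_{i,m}(\ell)$. Its new label is

$$\min(u,m')\ \text{ in the first part},\qquad\max(u-m',1)\ \text{ in the second part}.$$

These rules refer to agents only through their tracks. Hence every choice of $\theta$ defines a homogeneous joint policy.

Now draw the $\theta_{i,m}$ independently and uniformly. Condition on everything before the $i$th relabeling, including the composition of the two parts, and suppose the labeling is valid. Since $\theta_{i,m}$ has not been used, the values $u$ in the first part form a uniform $m'$-subset of $[m]$. The new labeling is valid exactly when this subset is $\{1,\dots,m'\}$ or $\{1,\dots,m'-1,m'+1\}$. The probability of this is

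$$\frac2{\binom m{m'}}=\frac{\varphi(m)}{\varphi(m')\varphi(m'')},\qquad\text{where }\varphi(m)=\frac{2^{m-1}}{m!}\le1.$$

For a state history up to time $t$, let $W_t$ be the product of the initial probability of validity and these probabilities over all its splits. The product telescopes:

$$W_t=\prod_i\frac{m_i!}{m_i^{m_i}}\cdot\frac{\prod_i\varphi(m_i)}{\prod_{\text{cells }C\text{ at time }t}\varphi(|C|)}\ \ge\ \prod_i\frac{2^{m_i-1}}{m_i^{m_i}}=:W.$$

Consider an ideal process in which the initial labels, and each $\theta_{i,m}$ at the moment of its use, are drawn conditionally on producing a valid labeling. It uses only optimal actions, so its value is $V^*(s)$.

Take any run up to time $t$, including its labels, that is valid throughout. Its probability in the real process is $W_t$ times its probability in the ideal process. Since rewards are nonnegative, the real expected reward at time $t$ is at least $W$ times the ideal one. Summing over $t$, the value averaged over $\theta$ is at least $WV^*(s)$. Some fixed $\theta$ does as well as the average. ∎

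Proof of Theorem 2.b: A local state records a class number, a clock, whether the agent is active, and a failure flag common to all agents. Initially $m_i$ agents are in class $i$, everyone is active, and the flag is down. The actions are $1,\dots,\max_im_i$.

The classes are examined one after another. A class of size $m$ goes through rounds $r=m,m-1,\dots,1$. In round $r$ it has $r$ active members, and the flag is raised permanently unless they play $1,\dots,r$ in some order. Then one of them, chosen uniformly, becomes inactive. After all $n$ rounds, a single reward of 1 is paid if the flag is down.

This MMDP is homogeneous. Active members can always pass by playing in the order of their indices, so $V^*(s)=\gamma^n$.

Fix a homogeneous joint policy. Its probability of passing every round is unchanged if the agents are always shown the state with the flag down. The states shown then depend only on the order of the removals, and not on the actions.

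Consider two such state histories of equal length, each with a marked active member of class $i$. Some permutation carries one marked history to the other. By homogeneity, the action distribution of an active member of class $i$ therefore depends only on the time and its own earlier actions.

Consequently we may generate the process as follows. Each member of a class of size $m$ draws a plan $(b_m,\dots,b_1)$ in advance, and plays $b_r$ in round $r$ if it is still active. The plans are independent of each other and of the removals, and are identically distributed within a class.

Let $x_b$ be the probability that $b_m=b$. The first round is passed with probability $m!\,x_1\cdots x_m\le m!/m^m$.

Now condition on the plans and on the removals that lead to an active set of size $r\ge2$. The next round is passed only if deleting the removed agent's entry from the $r$ values $b_{r-1}$ leaves exactly $1,\dots,r-1$. If any removal works, these values consist of $1,\dots,r-1$ and one extra value, and the removed agent must hold that value. At most two agents hold it. So the round is passed with conditional probability at most $2/r$.

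The class thus passes with probability at most

$$\frac{m!}{m^m}\prod_{r=2}^m\frac2r=\frac{2^{m-1}}{m^m}.$$

The classes are independent, so $V^{hom}(s)\le WV^*(s)$. Part (a) gives equality. ∎

**Theorem 6** ***Bregman's Theorem*** *If a square matrix has entries in $\{0,1\}$ and row sums $r_1,\dots,r_n$, then its permanent is at most $\prod_jf(r_j)$.*

This was conjectured by Minc and proved in (Bregman, 1973). The next lemma also follows from the bounds of Soules (2003).

**Lemma 2** *The same bound holds for matrices with entries in $[0,1]$.*

Proof: Given a row with sum $r$, lay half-open intervals end to end from 0, with its entries as their lengths. Draw $U$ uniformly from $[0,1)$. Replace an entry by 1 if its interval meets $U+\mathbb Z$, and by 0 otherwise.

The new row has the old row as its expectation. Its sum $r'$ is $\lfloor r\rfloor$ or $\lceil r\rceil$, and $f$ is linear between these, so $\mathbb Ef(r')=f(r)$. Round the rows independently. The permanent is linear in each row, so taking expectations in Theorem 6 proves the claim. ∎

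The slopes of $f$ form Lalescu's sequence, which is known to decrease. We include a proof for completeness.

**Lemma 3** *The function $F(x)=\Gamma(x+1)^{1/x}$ is concave for $x\ge3$. The function $f$ is increasing and concave on $[0,\infty)$.*

Proof: Let $\Lambda(x)=\ln\Gamma(x+1)$, so that $\Lambda''(x)=\sum_{i\ge1}(x+i)^{-2}$. The trapezoid and midpoint rules for the convex function $y^{-2}$ give

$$\frac1{x+1}+\frac1{2(x+1)^2}\le\Lambda''(x)\le\frac1{x+1/2}.$$

Hence $w(x)=1-x\Lambda''(x)$ satisfies

$$\frac1{2x+1}\le w(x)\le\frac1{2(x+1)}+\frac1{2(x+1)^2}.$$

Put $\bar w(x)=\frac1x\int_0^xw=1-\Lambda'(x)+\Lambda(x)/x$. Differentiating $F=\exp(\Lambda/x)$ twice gives

$$x^2F''(x)/F(x)=\bar w(x)^2-w(x).$$

Let $z=(1+x)^{-1/2}$, so that $z\le\frac12$ for $x\ge3$. Using $\ln(1+x)\le x/\sqrt{1+x}$, we get

$$0\le\bar w(x)\le\frac{\ln(1+x)}{2x}+\frac1{2(1+x)}\le\frac{z(1+z)}2,\qquad w(x)\ge\frac{z^2}{2-z^2}.$$

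The function $(1+z)^2(2-z^2)$ increases on $[0,\frac12]$ and equals $63/16<4$ at $\frac12$. Therefore $\bar w^2\le w$, and $F$ is concave for $x\ge3$.

It follows that the slopes of $f$ decrease from the interval $[3,4]$ onward. To three decimal places, the first four slopes are $1$, $0.414$, $0.403$ and $0.396$. Thus $f$ is concave. It is increasing because $f(r)$ is the geometric mean of $1,\dots,r$. ∎

Proof of Theorem 3: Let $\alpha+\beta y$ be the line that agrees with $f$ on $[\lfloor r\rfloor,\lfloor r\rfloor+1]$. By Lemma 3, $\beta>0$ and $f(y)\le\alpha+\beta y$ for all $y\ge0$. Taking $y=0$ gives $\alpha\ge0$. Since $\alpha+\beta r=f(r)$, we have $\lambda=\alpha/f(r)\in[0,1]$.

If some $p_\nu(\tau_j)$ is zero, the matrix $(p_{\sigma_i}(\tau_j))_{j,i}$ has a zero row and there is nothing to prove. Otherwise divide row $j$ by $Kp_\nu(\tau_j)$. The entries now lie in $[0,1]$, and row $j$ has sum $r_j=n\bar p(\tau_j)/(Kp_\nu(\tau_j))$. By Lemma 2,

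$$\begin{aligned}
n!\,P_{\vec\sigma}(\tau_1,\dots,\tau_n)&\le\prod_jKp_\nu(\tau_j)f(r_j)\\
&\le\prod_j\big(\alpha Kp_\nu(\tau_j)+\beta n\bar p(\tau_j)\big)\\
&=(Kf(r))^n\prod_jp_q(\tau_j).
\end{aligned}$$

Divide by $n!$. ∎

Proof of Theorem 4.a: An optimal team is $K$-bounded, either by the uniform policy or by its average. Insert the inequality of Theorem 3 into Lemma 1. Since $e$ and $G$ are nonnegative, $J^*\le\rho(n,K)J(q,\dots,q)$. ∎

Proof of Theorem 4.b: Choose $K$ distinct action sequences of length $H$, and positive integers $n_1,\dots,n_K$ with sum $n$. Let each local state record the agent's past actions, and let all observations be constant. Pay 1 at the last step if, for every $c$, exactly $n_c$ agents have played the $c$th sequence. Then $J^*=1$.

Under a shared policy the agents' sequences are independent and identically distributed. If the $c$th has probability $x_c$, the value is $n!\prod_cx_c^{n_c}/n_c!$. This is largest at $x_c=n_c/n$, so

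$$\frac{J^*}{J^{hom}}=\frac{n^n}{n!}\prod_{c=1}^K\frac{n_c!}{n_c^{n_c}}.\tag{1}$$

When every $n_c$ is $n/K$, this equals $\rho(n,K)$. ∎

Proof of Theorem 4.c: For $n\ge3k^H$ we have $K=k^H$, and Lemma 3 gives $f(n/K)\le F(n/K)$. Hence

$$\rho(n,K)\le K^n\,\Gamma(n/K+1)^K/n!.$$

For a lower bound, use (1) with each $n_c$ equal to $\lfloor n/K\rfloor$ or $\lceil n/K\rceil$. By Stirling's formula, both expressions are asymptotic to $(2\pi n/K)^{K/2}/\sqrt{2\pi n}$. By part (a), the supremum of $J^*/J^{hom}$ and $\rho(n,K)$ both lie between them. ∎

Proof of Theorem 4.d: The policy $q$ is a mixture of deterministic policies. Draw one of these independently for each $o\in\mathcal O$, and let an agent whose first observation is $o$ follow the one drawn for $o$. This defines a random deterministic shared policy. Agents with distinct first observations use independent draws, so its expected value is $J(q,\dots,q)$. Some outcome of the draws does at least as well.

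For the second claim, take the environment of part (b). Give the agents distinct tags from $[N]$, uniformly at random. Each agent sees only its own tag, and the reward ignores the tags. We still have $J^*=1$.

If the tags were independent and uniform, a shared policy would produce independent, identically distributed action sequences, and would earn at most $1/\rho(n,K)$. Distinct tags are independent tags conditioned on an event of probability $\prod_{i=0}^{n-1}(1-i/N)$. Therefore

$$\frac{J^*}{J^{hom}}\ge\rho(n,K)\prod_{i=0}^{n-1}\left(1-\frac iN\right),$$

and the right side tends to $\rho(n,K)$ as $N\to\infty$. ∎
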